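# Robust sensor placement at large Péclet number: two dimensions versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Rautenberg, Mohammadi and Kanitsar base a robust method of sensor placement on the sensitivity of the Kalman–Bucy covariance to perturbations of a steady incompressible flow. Their bounds deteriorate as the Péclet number grows. We determine when the covariance, in the time-integrated trace norm, is continuous in the perturbation uniformly in the Péclet number. The flow is assumed smooth in the interior and nonzero almost everywhere, and the filtering data are fixed on the diffusive time scale.

In the plane, with inlets and outlets on the outer boundary, uniform continuity holds exactly when no band of closed streamlines has constant period. It improves to a uniform Lipschitz estimate for perturbations supported inside a band whose period has nonvanishing derivative. In three dimensions it holds only when the error tends to zero even without sensors. For three-dimensional flows with a tube of closed streamlines, spatially constant noise and a given number of sufficiently small sensors, we bound the worst-case error of every placement from below at large Péclet number. The bound depends neither on the precision of the sensors nor on the size of the perturbation.

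## 1 Introduction

Sensors that monitor air or water are positioned with the help of a computed flow, which differs from the real one. The transported substance usually diffuses slowly, so a small error in the velocity has a long time to act. One would like to know whether an accurate flow model guarantees an accurate prediction of the estimation error, however dominant convection is.

Placing sensors by minimizing the trace of the Kalman–Bucy covariance goes back to Bensoussan [2]. Burns and Rautenberg [5] developed the trace class theory of the Riccati equation, and Sharrock and Kantas [14] combined placement with parameter estimation. Hintermüller, Rautenberg, Mohammadi and Kanitsar [13] replaced the baseline flow $v$ by $v+h$, with $h\in H^1\cap L^\infty$ incompressible. They proved that the covariance is differentiable at $h=0$ and used the derivative as a measure of robustness. At Péclet number $U$, perturbation estimates of their type control the change of the covariance by $CU\|h\|_\infty$, in two and three dimensions alike.

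We show how far this dependence on $U$ can be improved. We assume that $v$ is smooth in the interior and nonzero almost everywhere, and that planar inlets and outlets lie on the outer boundary. The filtering data are fixed in diffusive time, and covariances are compared in the time-integrated trace norm.

- **In the plane**, the covariance is continuous at $h=0$ uniformly in $U$ if and only if no band of closed streamlines has constant period (Theorem 8). If $h$ is supported inside a band whose period has nonvanishing derivative, the factor $U$ can be deleted altogether (Theorem 9).
- **In three dimensions**, an arbitrarily small perturbation can hide the state, at large $U$, from all sensors in any prescribed connected region that reaches an inlet or outlet (Theorem 11). Uniform continuity holds only if the error vanishes as $U\to\infty$ even without sensors (Corollary 12).
- **For the placement problem**, take a three-dimensional flow with a tube of closed streamlines and the spatially constant noise used in the tests of [13]. With $n$ sufficiently small nonnegative sensors of precision $\gamma$, the optimal nominal error is $O(\gamma^{-1/2})$ uniformly in $U$. As $U\to\infty$, the optimal worst-case error stays above a constant independent of $\gamma$ and of the perturbation radius (Theorem 13).

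Much is known about large multiples of one fixed flow. Freidlin and Wentzell [11] identified the planar limit. The role of $H^1$ first integrals and eigenfunctions was found by Berestycki, Hamel and Nadirashvili [3], by Constantin, Kiselev, Ryzhik and Zlatoš [6], and by Zlatoš [16]. Wei [15] gave a resolvent approach, and our compactness arguments follow these works. Closest to our question are Dolce, Johansson and Sorella [8], who prove enhanced dissipation for perturbed radial flows, and Drivas, Ginsberg and Grayer [9], who treat steady anisotropic diffusion under perturbations that shrink with the small parameter. Here the perturbation has a size independent of $U$, and two evolutions are compared over all times.

The multiplier in Step 2 of Theorem 9 is adapted from [7, 8]. The three-dimensional construction uses sawtooth shears as in [10], and it sets exponential stretching against polynomial Sobolev cost as in [1]. Destroying integrability by a global perturbation is a familiar theme [4]. For filtering we need a perturbation confined to a prescribed, generally non-invariant set, so that the state survives where the sensors are absent.

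Section 2 formulates the problem, and Section 3 collects semigroup estimates. Section 4 contains the sensitivity results, which Section 5 applies to sensor placement.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a bounded connected Lipschitz domain. The inlets and outlets form a closed set $D\subset\partial\Omega$ with nonempty relative interior, and $\partial\Omega\setminus D$ is the wall.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of complex $L^2(\Omega)$, $\|\cdot\|_O$ for the norm of $L^2(O)$, and $f\otimes f=(\cdot,f)f$. The space $V$ is the $H^1$-closure of the functions in $C^\infty(\overline\Omega)$ that vanish near $D$, normed by $\|\nabla u\|$. As in [13], the real velocity fields and their perturbations belong to
$$H(\Omega)=\{b\in H^1(\Omega)^\ell:\operatorname{div}b=0,\ b\cdot\mathbf n=0\text{ on the wall}\},\qquad \mathbf H=H(\Omega)\cap L^\infty(\Omega)^\ell,$$
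with $\|h\|_{\mathbf H}=\|h\|_\infty+\|\nabla h\|$.

For $b\in H(\Omega)$, the form $(b\cdot\nabla u,w)$ is bounded and skew-Hermitian on $V$. The operator $A_b=-\Delta+b\cdot\nabla$ defines an analytic contraction semigroup $S_b(t)=e^{-tA_b}$ [13, Propositions 2 and 4].

The *data* are a horizon $T>0$, nonnegative trace class operators $\Sigma_0$ and $F$, and a bounded operator $G\ge0$ describing the sensors. The covariance $\Sigma_b$ is the unique trace-norm continuous solution [5] of
$$\Sigma(t)=S_b(t)\Sigma_0S_b(t)^*+\int_0^tS_b(t-s)\big(F-\Sigma(s)G\Sigma(s)\big)S_b(t-s)^*\,ds. \tag{1}$$
The estimation error is $J(b)=\int_0^T\operatorname{Tr}\Sigma_b(t)\,dt$.

In diffusive time, the model of [13] has $b=U(v+h)$ with $U=\mathrm{Re}\,\mathrm{Pr}$. We keep the data fixed while $U$ varies. The following assumption holds throughout.

**Assumption 1.** The flow $v\in H(\Omega)$ is smooth in $\Omega$ and nonzero almost everywhere. If $\ell=2$, then $D$ lies on the outer boundary of $\Omega$.

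Nonzero unforced stationary Navier–Stokes flows are analytic in $\Omega$, so they meet the first condition.

**Definition 1.** Let
$$\rho_U(h)=\int_0^T\|\Sigma_{U(v+h)}(t)-\Sigma_{Uv}(t)\|_{\rm tr}\,dt .$$
The flow $v$ is *uniformly robust* if, for all data, $\sup_{U>0}\rho_U(h)\to0$ as $\|h\|_{\mathbf H}\to0$.

We need three geometric notions. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

- The *first integrals* of $b$ form the space $\mathcal I(b)=\{u\in V:b\cdot\nabla u=0\}$.
- For $\ell=2$, a *band* is a compact annulus in $\Omega$ with smooth area-preserving coordinates $(I,\theta)\in[I_-,I_+]\times\mathbb T$ in which $v=\nu(I)\partial_\theta$ and $\nu\ne0$. It is *isochronous* if $\nu$ is constant, and *sheared* if $\nu'$ never vanishes. Action-angle coordinates place every closed streamline in the interior of a band.
- For $\ell=3$, a *tube* is an open subset of $\Omega$ with smooth volume-preserving coordinates $(y,\theta)\in\mathbb D\times\mathbb T$, where $\mathbb D$ is a disc, in which $v=\nu(y)\partial_\theta$.

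For example, rotation with angular velocity $1+r^{-2}$ in a planar annulus has only sheared bands. The same Couette flow in an annular cylinder has tubes.

### 2.1 A factorization of the covariance

On $L^2(\Omega)\oplus L^2(0,T;L^2(\Omega))$ define
$$K(t)(a,w)=S_b(t)\Sigma_0^{1/2}a+\int_0^tS_b(t-s)F^{1/2}w(s)\,ds,\qquad N(t)=\Big(\mathrm{Id}+\int_0^tK^*GK\,ds\Big)^{-1}.$$
The Hilbert–Schmidt norm of $K$ satisfies
$$\|K(t)\|_{\rm HS}^2=\|S_b(t)\Sigma_0^{1/2}\|_{\rm HS}^2+\int_0^t\|S_b(s)F^{1/2}\|_{\rm HS}^2\,ds\le\kappa:=\operatorname{Tr}\Sigma_0+T\operatorname{Tr}F. \tag{2}$$
The error without sensors is $J^0(b)=\int_0^T\|K\|_{\rm HS}^2\,dt$. We compare semigroups by
$$d(b,b')^2=\sup_{\|\phi\|=1}\int_0^\infty\|S_b(t)\phi-S_{b'}(t)\phi\|^2\,dt .$$

**Lemma 2.** *We have $\Sigma_b=KNK^*$, and hence $J\le J^0$. Moreover:*

(a) *$\int_0^T\|\Sigma_b-\Sigma_{b'}\|_{\rm tr}\,dt\le2\kappa\sqrt T\,(1+\kappa T\|G\|)\,d(b,b')$.*

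(b) *If $G=1_OG1_O$ and $\int_0^\infty\|S_b(t)\phi\|_O^2\,dt\le\varepsilon\|\phi\|^2$ for all $\phi$, then $J(b)\ge J^0(b)/(1+\kappa\varepsilon\|G\|)$.*

*Proof.* The factorization is the usual formula for Gaussian conditioning, and we verify it directly. Let $\Pi_s(a,w)=(a,1_{(0,s)}w)$. Then $N(s)$ commutes with $\Pi_s$, and $K(t)\Pi_s=S_b(t-s)K(s)$ for $s\le t$. Hence
$$K(t)N(s)K(s)^*=S_b(t-s)(KNK^*)(s).$$
Substituting $N(t)=\mathrm{Id}-\int_0^tNK^*GKN\,ds$ into $K(t)N(t)K(t)^*$ gives (1).

For (a), mark the objects belonging to $b'$ with a prime. Since $0\le N,N'\le\mathrm{Id}$,
$$\|\Sigma_b-\Sigma_{b'}\|_{\rm tr}\le2\sqrt\kappa\,\|K-K'\|_{\rm HS}+\kappa\|N-N'\|,\qquad\|N-N'\|\le2\sqrt\kappa\,\|G\|\int_0^T\|K-K'\|_{\rm HS}\,dt.$$
The identity in (2), with $S_b-S_{b'}$ in place of $S_b$, gives $\int_0^T\|K-K'\|_{\rm HS}^2\,dt\le\kappa\, d(b,b')^2$. This proves (a).

With $1_OS_b$ in place of $S_b$, it gives $\int_0^T\|1_OK\|_{\rm HS}^2\,dt\le\kappa\varepsilon$. Thus $N\ge(1+\kappa\varepsilon\|G\|)^{-1}$, which proves (b). □

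In particular, if $F=0$, $\Sigma_0=\phi\otimes\phi$ and $u(t)=S_b(t)\phi$, then
$$\Sigma_b(t)=\frac{u(t)\otimes u(t)}{1+\int_0^t(Gu,u)\,ds}. \tag{3}$$

## 3 Semigroup Setting

From here on, constants never depend on $U$. For $\operatorname{Re}z\ge0$, let $R_b(z)=(z+A_b)^{-1}$. The function $u=R_b(z)f$ satisfies
$$\operatorname{Re}z\,\|u\|^2+\|\nabla u\|^2=\operatorname{Re}(f,u). \tag{4}$$
So $R_b(z):V^*\to V$ has norm at most one. Also $R_b(z)^*=R_{-b}(\bar z)$. Plancherel's theorem and the energy identity give
$$\frac1{2\pi}\int_{\mathbb R}\|\nabla R_b(i\omega)\phi\|^2\,d\omega=\int_0^\infty\|\nabla S_b(t)\phi\|^2\,dt=\frac12\|\phi\|^2. \tag{5}$$
We also use the resolvent identity
$$R_b(i\omega)=\big(\mathrm{Id}+\mu R_b(i\omega)\big)R_b(\mu+i\omega),\qquad\mu>0. \tag{6}$$

**Lemma 3.** *Let $b,b'\in H(\Omega)$.*

(a) *$d(b,b')\le C\|b-b'\|_\infty$, where $C$ depends only on $\Omega$ and $D$.*

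(b) *If $\|1_OR_b(i\omega)\|\le\eta$ for all $\omega$ in a measurable set $E$, then $\frac1{2\pi}\int_E\|R_b(i\omega)\phi\|_O^2\,d\omega\le2\eta\|\phi\|^2$.*

(c) *If $g\in C^1([0,t];V)$ solves $\partial_tg+b\cdot\nabla g=0$, then $\|S_b(t)g(0)-g(t)\|^2\le\frac12\int_0^t\|\nabla g\|^2\,ds$.*

*Proof.* Part (a) follows from $R_b-R_{b'}=R_b\,((b'-b)\cdot\nabla)R_{b'}$, Plancherel's theorem and (5).

For (b), take $\mu=1/\eta$ in (6). Then $\|R_b(i\omega)\phi\|_O\le2\|R_b(\mu+i\omega)\phi\|$ on $E$. Now apply Plancherel's theorem to $e^{-\mu t}S_b(t)\phi$.

Part (c) is from [6]. The difference $e=S_b(t)g(0)-g(t)$ satisfies
$$\tfrac{d}{dt}\|e\|^2=-2\|\nabla e\|^2-2\operatorname{Re}(\nabla g,\nabla e)\le\tfrac12\|\nabla g\|^2.\qquad□$$

Lemmas 2(a) and 3(a) give the estimate that we want to improve:
$$\rho_U(h)\le CU\|h\|_\infty. \tag{7}$$

**Lemma 4.** *Let $b_n,b\in H(\Omega)$ with $\|b_n-b\|_\infty\to0$, and let $U_n\to\infty$, $\omega_n\in\mathbb R$, $\|f_n\|\le1$. A subsequence of $u_n=R_{U_nb_n}(i\omega_n)f_n$ converges weakly in $V$ and strongly in $L^2$. Its limit satisfies $b\cdot\nabla u=i\lambda u$ for some real $\lambda$. In particular, $|u|\in\mathcal I(b)$.*

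*Proof.* Compactness follows from (4). We may assume that $\omega_n/U_n$ converges in $[-\infty,\infty]$. If the limit is finite, divide the weak equation by $U_n$ and pass to the limit. Otherwise divide by $\omega_n$, which gives $u=0$. The last assertion follows from the chain rule. □

The next two propositions give a sufficient condition for uniform robustness and an obstruction to it.

**Proposition 5.** *Suppose that:*

(A) *for real $\lambda\ne0$, the equation $v\cdot\nabla u=i\lambda u$ has no nonzero solution in $V$;*

(B) *whenever $h_n\in\mathbf H$ and $\|h_n\|_\infty\to0$, each $e\in\mathcal I(v)$ is the limit in $V$ of some $e_n\in\mathcal I(v+h_n)$.*

*Then $\sup_{U>0}d(U(v+h),Uv)\to0$ as $\|h\|_\infty\to0$ with $h\in\mathbf H$.*

*Proof.* Consider sequences with $\|h_n\|_\infty\to0$ and $U_n>0$. By Lemma 3(a), it suffices to treat $U_n\to\infty$. Define $R_\infty(i\omega)f$ as the solution $u\in\mathcal I(v)$ of
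$$i\omega(u,e)+(\nabla u,\nabla e)=(f,e)\qquad\text{for all }e\in\mathcal I(v).$$
Then $\|R_\infty(i\omega)\|\le1/|\omega|$. We claim that
$$\sup_\omega\|R_{U_n(v+h_n)}(i\omega)-R_\infty(i\omega)\|\to0. \tag{8}$$

Take any $\omega_n$ and $\|f_n\|\le1$, and put $u_n=R_{U_n(v+h_n)}(i\omega_n)f_n$. Along a subsequence, $\omega_n\to\omega\in[-\infty,\infty]$, $f_n\rightharpoonup f$, and $u_n\to u$ as in Lemma 4. By (A), $u\in\mathcal I(v)$. Testing with $e_n$ from (B) removes the convective term:
$$i\omega_n(u_n,e_n)+(\nabla u_n,\nabla e_n)=(f_n,e_n).$$
If $\omega$ is finite, we obtain $u=R_\infty(i\omega)f$. If it is infinite, $u$ is $L^2$-orthogonal to $\mathcal I(v)$, so $u=0$. In both cases $R_\infty(i\omega_n)f_n$ has the same $L^2$ limit. This proves (8).

Statement (8) also holds with $h_n=0$. Fix $W>0$, and use (8) for $|\omega|\le W$ and Lemma 3(b) with $\eta=2/W$ for $|\omega|>W$. Plancherel's theorem gives
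$$\limsup_n d(U_n(v+h_n),U_nv)^2\le16/W.$$
Let $W\to\infty$. □

**Proposition 6.** *Suppose that $v$ has an isochronous band ($\ell=2$) or a tube ($\ell=3$). There is a rank-one $\Sigma_0$ such that, for $F=0$ and any $G$ and $T$, some smooth compactly supported $h_0\in\mathbf H$ satisfies*
$$\inf_{U>0}\rho_U(h_0/U)>0.$$

*Proof.* In a band, choose $f,\beta\in C_c^\infty(I_-,I_+)$ with $\beta=1$ on $\operatorname{supp}f$, and put
$$h_0=L\beta(I)\partial_\theta,\qquad g_j(t)=f(I)\cos(\theta-U\nu t-jLt),\quad j=0,1.$$
In a tube, use polar coordinates $(r,\vartheta)$ on $\mathbb D$, take $f,\beta$ supported away from the centre and the edge, and put
$$h_0=L\beta(r)\partial_\vartheta,\qquad g_j(t)=f(r)\cos(\vartheta-jLt).$$
Normalize so that $\|g_j\|=1$, and let $\Sigma_0=g_0(0)\otimes g_0(0)$.

The function $g_j$ is transported by $Uv+jh_0$, and $\|\nabla g_j\|$ is bounded independently of $U,L,t$. By Lemma 3(c) and (3),
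$$\|\Sigma_{Uv+jh_0}(t)-g_j\otimes g_j\|_{\rm tr}\le C\sqrt t+\|G\|t .$$
Since $(g_0,g_1)=\cos Lt$, we have $\|g_0\otimes g_0-g_1\otimes g_1\|_{\rm tr}=2|\sin Lt|$. For a large fixed $L$, the two covariances are therefore at distance at least one whenever $Lt\in[\pi/3,2\pi/3]$. □

For these flows, the perturbation size $1/U$ suggested by (7) is exact.

## 4 Sensitivity Analysis

### 4.1 Uniform continuity in the plane

Let $\ell=2$. By Assumption 1, a field in $H(\Omega)$ has zero flux through every boundary component. It therefore has a stream function in $H^2(\Omega)\subset C(\overline\Omega)$ [12, Chapter I, Theorem 3.1], which is locally constant on the wall. Let $\psi$ be the stream function of $v$, and let $\Omega_c$ be the open union of its closed streamlines.

**Lemma 7.** *Every $u\in\mathcal I(v)$ vanishes almost everywhere outside $\Omega_c$, and condition (B) holds.*

*Proof.* Choose smooth $u_k$, vanishing near $D$, with $\sum_k\|u_k-u\|_{H^1}<\infty$. Write $\partial_\tau$ for the derivative along level curves of $\psi$. The coarea formula gives
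$$\sum_k\int_{\mathbb R}\int_{\{\psi=s\}}\big(|u_k-u|+|\partial_\tau u_k|\big)\,d\mathcal H^1ds=\sum_k\int_\Omega\big(|v||u_k-u|+|v\cdot\nabla(u_k-u)|\big)\,dx<\infty .$$
So the inner integral tends to zero for almost every $s$.

Almost every $s$ is also a regular value and differs from the countably many values of $\psi$ on the wall. A noncompact component $\Gamma$ of such a level accumulates at a point of $D$. Each $u_k$ thus vanishes somewhere on $\Gamma$, whence
$$\sup_\Gamma|u_k|\le\int_\Gamma|\partial_\tau u_k|\to0 .$$
Hence $u=0$ almost everywhere on $\Gamma$. The coarea formula now gives $\int_{\Omega\setminus\Omega_c}|u||v|=0$, which is the first assertion.

Call $e$ *elementary* if there is a band $B$ on which $e=\beta(\psi)$, with $\beta$ smooth and constant near both boundary values, and $e$ is continued by zero outside $B$ and by a constant inside $B$. Since $D$ is on the outer boundary, $e\in\mathcal I(v)$.

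Up to a null set, $\Omega_c$ is a countable union of bands with disjoint interiors. On each of them a first integral $u$ is a function of $\psi$, and $\nabla u=0$ almost everywhere outside $\Omega_c$. Hence $\nabla u$ is an $L^2$ limit of gradients of finite sums of elementary functions. These sums are dense in $\mathcal I(v)$, so it suffices to check (B) for elementary $e$.

Choose stream functions $\varphi_n$ of $h_n$ that tend to zero in $W^{1,\infty}$. Put $e_n=\beta(\psi+\varphi_n)$ on $B$ and $e_n=e$ elsewhere. For large $n$ the two definitions agree near $\partial B$. Then $e_n\in\mathcal I(v+h_n)$ and $e_n\to e$ in $V$. □

**Theorem 8.** *Let $\ell=2$. Under Assumption 1, $v$ is uniformly robust if and only if it has no isochronous band. In that case $\sup_U\rho_U(h)\to0$ already as $\|h\|_\infty\to0$ with $h\in\mathbf H$, uniformly for $G$ in bounded sets.*

*Proof.* Necessity is Proposition 6. For sufficiency, Lemma 2(a), Proposition 5 and Lemma 7 leave only (A) to check.

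Let $v\cdot\nabla u=i\lambda u$ with $\lambda\ne0$. Lemma 7, applied to $|u|$, shows that $u=0$ outside $\Omega_c$. On a band, the Fourier coefficients $u_j(I)$ belong to $H^1$, so they are continuous. They satisfy $(j\nu(I)-\lambda)u_j(I)=0$. A nonzero coefficient would make $\nu$ constant on an interval. Hence $u=0$. □

### 4.2 A Lipschitz estimate in the plane

Inside a band, a change of coordinates absorbs the perturbation. It moves $h$ from the convective term, which carries the factor $U$, to the diffusion and the time derivative, which do not. Shear then controls the error in the time derivative.

**Theorem 9.** *Let $\ell=2$, let $B$ be a sheared band, and let $B_0$ be a band in its interior. There is $C$ such that*
$$d(U(v+h),Uv)\le C\|h\|_\infty$$
*for all $U>0$ and all $h\in\mathbf H$ supported in $B_0$. Consequently, for all data, $\sup_U\rho_U(h)\le C'\|h\|_\infty$ for these $h$.*

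*Proof.* Put $\varepsilon=\|h\|_\infty$. Since $d$ is bounded by (5), we may assume that $\varepsilon$ is small. Fix a band $B_1$ with $B_0\subset\operatorname{int}B_1$ and $B_1\subset\operatorname{int}B$. Write
$$R=R_{U(v+h)}(i\omega),\qquad R_0=R_{Uv}(i\omega),\qquad\mathcal L=i\omega+A_{Uv},\qquad\delta=(1+|\omega|)^{-1/3}+\varepsilon .$$

*Step 1: change of coordinates.* Choose signs so that $\psi'(I)=\nu(I)$. A stream function $\varphi$ of $h$ can be chosen with $\|\varphi\|_{W^{1,\infty}(B)}\le C\varepsilon$. It is constant on both components of $B\setminus B_0$. Choose a smooth $\varphi_0(I)$ that agrees with it there and has $\|\varphi_0\|_{C^2}\le C\varepsilon$. Define
$$\Phi(I,\theta)=\Big((\psi+\varphi_0)^{-1}\big(\psi(I)+\varphi(I,\theta)\big),\ \theta\Big),\qquad q=1+\varphi_0'/\nu,$$
with $\Phi=\mathrm{id}$ and $q=1$ outside $B_0$.

Since $\nu$ is bounded away from zero, $\Phi$ is a bi-Lipschitz map of $B_0$ onto itself, with $\|\Phi-\mathrm{id}\|_{W^{1,\infty}}\le C\varepsilon$. Integration in $I$ gives
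$$\|w\circ\Phi^{\pm1}-w\|\le C\varepsilon\|\partial_Iw\|_{B_0}. \tag{9}$$

Let $u=Rf$, and let a tilde denote composition with $\Phi^{-1}$. Since $\psi+\varphi=(\psi+\varphi_0)\circ\Phi$, on $B$ we have
$$((v+h)\cdot\nabla u)\,dI\wedge d\theta=d(\psi+\varphi)\wedge du=\Phi^*\big((q\,v\cdot\nabla\tilde u)\,dI\wedge d\theta\big).$$
Testing the equation for $u$ with $(w/q)\circ\Phi$, $w\in V$, therefore gives
$$\mathcal L\tilde u=(1+r)\tilde f-i\omega r\tilde u+E\tilde u. \tag{10}$$
Here $r=q^{-1}\det D\Phi^{-1}-1$ is supported in $B_0$, and $E$ collects the change in the diffusion form. They satisfy $\|r\|_\infty+\|E\|_{V\to V^*}\le C\varepsilon$.

*Step 2: a local resolvent bound.* We prove
$$\|1_{B_1}R\|\le C\delta^2. \tag{11}$$
Multiply $u=Rf$ by a cutoff depending only on $I$, equal to one on $B_1$ and supported in $\operatorname{int}B$. This cutoff is constant along $v+h$, so the product solves the same equation with a right side of norm at most $C\|f\|$. We may thus assume that $u$ is supported in $\operatorname{int}B$. By (4),
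$$\|\nabla\tilde u\|^2\le C\|f\|\|\tilde u\|. \tag{12}$$

Put $\tau=L\delta$, where $L\ge2$ will be fixed below. If $\tau\ge1/2$, then (11) follows from (4). Otherwise $|\omega|\ge1$ and $\tau^3|\omega|\ge1$.

Expand $\tilde u=\sum_ju_j(I)e^{ij\theta}$ and set $m_j=\omega+Uj\nu(I)$. Let $\sigma_j$ be $m_j/(\tau|\omega|)$ truncated to $[-1,1]$, and let $P_j=\{|m_j|<\tau|\omega|\}$. If $P_j$ is nonempty, then $|Uj|$ is comparable to $|\omega|$. Since the band is sheared, $P_j$ is an interval of length at most $C\tau$, and $|\sigma_j'|\le C/\tau$.

The function $w=\sum_j\sigma_ju_je^{ij\theta}$ satisfies $\|w\|\le\|\tilde u\|$ and $\|\nabla w\|\le C(\|\nabla\tilde u\|+\|\tilde u\|/\tau)$. Testing (10) with $w$, and using (12) and $m_j\sigma_j\ge0$, we get
$$\tau|\omega|\sum_j\int_{I\notin P_j}|u_j|^2\,dI\le C\Big(\|f\|\|\tilde u\|+\tau^{-1}\|\tilde u\|\|\nabla\tilde u\|+\varepsilon|\omega|\|\tilde u\|^2\Big).$$
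On the remaining intervals, $\|u_j\|_\infty^2\le2\|u_j\|_{L^2}\|u_j'\|_{L^2}$ gives
$$\sum_j\int_{P_j}|u_j|^2\,dI\le C\tau\|\tilde u\|\|\nabla\tilde u\|.$$
Together these yield
$$\|\tilde u\|^2\le C\Big(\tau^2\|f\|\|\tilde u\|+\tau\|\tilde u\|\|\nabla\tilde u\|+L^{-1}\|\tilde u\|^2\Big),$$
with $C$ independent of $L$. Fix $L$ large and use Young's inequality and (12). This proves (11).

Applying (11) to $-v$ with $h=0$ and taking adjoints, we also obtain
$$\|R_01_{B_1}\|\le C(1+|\omega|)^{-2/3}. \tag{13}$$

*Step 3: integration in the frequency.* We prove
$$\int_{\mathbb R}\delta^{-2}\|R\phi\|_{B_1}^2\,d\omega+\int_{\mathbb R}(1+|\omega|)^{2/3}\|R_0\phi\|_{B_1}^2\,d\omega\le C\|\phi\|^2. \tag{14}$$
The second integral is the case $h=0$ of the first. Put $b=U(v+h)$ and $\mu=\mu(\omega)=\delta^{-2}$. By (6), (11) and (4),
$$\delta^{-2}\|R\phi\|_{B_1}^2\le C\mu\|R_b(\mu+i\omega)\phi\|^2\le C\operatorname{Re}(R_b(\mu+i\omega)\phi,\phi).$$
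The function $\operatorname{Re}(R_b(z)\phi,\phi)$ is bounded and harmonic in the right half-plane. It is therefore the Poisson integral of its boundary values $\|\nabla R_b(i\lambda)\phi\|^2$. By (5), it remains to show that
$$\sup_\lambda\int_{\mathbb R}\frac{\mu(\omega)}{\mu(\omega)^2+(\omega-\lambda)^2}\,d\omega\le C .$$
Where $|\omega-\lambda|\le(1+|\lambda|)/2$, the numbers $\mu(\omega)$ and $\mu(\lambda)$ are comparable, so this part is bounded. Elsewhere $|\omega-\lambda|\ge(1+|\omega|)/3$, and the integrand is at most $9(1+|\omega|)^{-4/3}$. This proves (14).

*Step 4: one derivative on the initial value.* For $g\in L^2$ supported in $B_0$, we prove
$$\int_{\mathbb R}\|R_0\partial_Ig\|^2\,d\omega\le C\|g\|^2. \tag{15}$$
Fix a cutoff $\chi(I)$, equal to one near $B_0$ and supported in $\operatorname{int}B_1$. By interior regularity, $y=\chi R_0g$ belongs to $H^2$. It satisfies $\mathcal Ly=g+f_1$ with $\|f_1\|\le C\|\nabla R_0g\|$.

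Differentiate this equation in $I$, and substitute
$$U\nu'\partial_\theta y=\frac{\nu'}{\nu}\,(g+f_1+\Delta y-i\omega y).$$
The result is
$$\mathcal L\partial_Iy=\partial_Ig-\frac{\nu'}{\nu}(g-i\omega y)+f_2,\qquad f_2=\partial_If_1-\frac{\nu'}{\nu}(f_1+\Delta y)+[\partial_I,\Delta]y .$$
The commutator has order two, so $\|f_2\|_{V^*}\le C\|\nabla R_0g\|$. Applying $R_0$ and using (13),
$$\|R_0\partial_Ig\|\le C\|\nabla R_0g\|+\|R_0(g\nu'/\nu)\|+C(1+|\omega|)^{1/3}\|R_0g\|_{B_1}.$$
Now (15) follows from (5) and (14).

*Step 5: conclusion.* Let $u=R\phi$, $u_0=R_0\phi$ and $\phi_1=(1+r)\tilde\phi-\phi$. By (9),
$$|(\phi_1,w)|=|(\phi,(w/q)\circ\Phi-w)|\le C\varepsilon\|\phi\|\big(\|w\|_{B_0}+\|\partial_Iw\|_{B_0}\big).$$
By the Hahn–Banach theorem, $\phi_1=g_0+\partial_Ig_1$, where $g_0,g_1$ are supported in $B_0$, independent of $\omega$, and of norm at most $C\varepsilon\|\phi\|$. Thus (5) and (15) give
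$$\int_{\mathbb R}\|R_0\phi_1\|^2\,d\omega\le C\varepsilon^2\|\phi\|^2. \tag{16}$$

If $(1+|\omega|)^{-1/3}\ge\varepsilon$, apply $R_0$ to (10). By (9) and (13),
$$\|u-u_0\|\le\|R_0\phi_1\|+C\varepsilon\big(\|\nabla u\|+\delta^{-1}\|u\|_{B_1}\big).$$

Otherwise $\delta\le2\varepsilon$. With $z=u-u_0$ and $\chi$ from Step 4,
$$\mathcal L((1-\chi)z)=2\operatorname{div}(z\nabla\chi)-z\Delta\chi .$$
The right side has $V^*$-norm at most $C\|z\|_{B_1}$. Hence
$$\|u-u_0\|\le C\|z\|_{B_1}\le C\varepsilon\delta^{-1}\big(\|u\|_{B_1}+\|u_0\|_{B_1}\big).$$

Square both bounds and integrate in $\omega$, using (5), (14) and (16). Plancherel's theorem gives the estimate for $d$, and Lemma 2(a) gives the one for $\rho_U$. □

In particular, for such $h$ the directional derivatives that enter the robustness functional of [13] are bounded uniformly in $U$.

### 4.3 Hiding the state in three dimensions

We first work in a flow box. The idea is to stretch exponentially on a grid of exponentially small area. First integrals of bounded energy must then be nearly constant along the grid, and hence throughout the box.

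**Lemma 10.** *There are Lipschitz divergence-free fields $g_m$, compactly supported in $(0,1)^3$, such that:*

(a) *$\|g_m\|_\infty+\|\nabla g_m\|_{L^p}\to0$ for every $p<\infty$;*

(b) *if $u_m\rightharpoonup u$ in $H^1((0,1)^3)$ along a subsequence and $(\mathbf e_3+g_m)\cdot\nabla u_m=0$, then $u$ is constant.*

*Proof.* Write points as $(y,z)\in Q\times(0,1)$ with $Q=(0,1)^2$. For $m\ge3$, set
$$P_m=\bigcup_{j=0}^{m-1}\Big[\frac jm,\frac jm+2^{-m}\Big],\qquad E_m=\Big\{y\in\Big[\frac1m,1-\frac1m\Big]^2:y_1\in P_m\text{ or }y_2\in P_m\Big\}.$$
Choose $\chi\in C_c^\infty(Q;[0,1])$, equal to one near $E_m$, with support of area at most $3m2^{-m}$.

Let $\zeta$ be a continuous periodic sawtooth of mean zero with $|\zeta'|=1$ almost everywhere, and let $Z$ be a periodic primitive. With $\nabla^\perp=(\partial_2,-\partial_1)$, put
$$X_1=\nabla^\perp\big(\delta^2\chi Z(y_2/\delta)\big),\qquad X_2=-\nabla^\perp\big(\delta^2\chi Z(y_1/\delta)\big).$$
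For $\delta\le2^{-m}$ small enough, $|X_i|\le C\delta$ and $|\nabla X_i|\le C$, with $C$ independent of $m$. Near $E_m$ these fields are the shears $(\delta\zeta(y_2/\delta),0)$ and $(0,\delta\zeta(y_1/\delta))$.

Cut $(0,1)$ into $4m+1$ equal layers, alternately quiet and active, beginning with a quiet one. Put $g_m=0$ on the quiet layers. On the $j$-th active layer, $1\le j\le2m$, put
$$g_m=(\beta_j(z)X_i(y),0),$$
with $i=1$ for odd $j$ and $i=2$ for even $j$. Here $\beta_j\ge0$ is a smooth bump in that layer, with $\int\beta_j=4$, $\beta_j\le Cm$ and $|\beta_j'|\le Cm^2$. Then $|g_m|\le Cm\delta$ and $|\nabla g_m|\le Cm$, and the support has volume at most $3m2^{-m}$. This proves (a).

Let $u_m$ be as in (b). On the quiet layers it equals functions $w_0(y),\dots,w_{2m}(y)$, and
$$\sum_j\|w_j\|_{H^1(Q)}^2\le(4m+1)\|u_m\|_{H^1}^2\le Cm. \tag{17}$$
Since $u_m$ is constant along the bi-Lipschitz flow, $w_{j-1}=w_j\circ\Theta_j$. Here $\Theta_j$ is the area-preserving time-4 map of the corresponding $X_i$.

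For $y\in E_m$, define an orbit by $y^m=y$ and $y^j=\Theta_j(y^{j-1})$. It moves by at most $Cm\delta$, so for small $\delta$ it stays where the fields are shears. Put $p^j=\nabla w_j(y^j)$. For almost every $y$ and odd $j$, the chain rule gives
$$p_1^{j-1}=p_1^j,\qquad p_2^{j-1}=p_2^j\pm4p_1^j .$$
For even $j$ the two components exchange roles. Let $a_j$ be the modulus of the component preserved at step $j$. Then
$$4a_j\le a_{j-1}+a_{j+1}\qquad(2\le j\le2m-1).$$
Iterating gives $a_m,a_{m+1}\le2^{1-m}\max_ja_j$. These two numbers are the moduli of the components of $p^m$. Area preservation and (17) now yield
$$\int_{E_m}|\nabla w_m|^2\,dy\le Cm4^{-m}. \tag{18}$$

Since $\partial_zu_m=-g_m\cdot\nabla u_m\to0$ in $L^2$, the limit $u$ is independent of $z$, and $w_m\to u$ in $L^2(Q)$. Fix $\eta\in C_c^\infty(Q)$ and set
$$f(s)=\int_0^1(w_m\partial_1\eta)(y_1,s)\,dy_1=-\int_0^1(\eta\,\partial_1w_m)(y_1,s)\,dy_1 .$$
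By (17), $\|f'\|_{L^1}\le C\sqrt m$. The means of $f$ over $(0,1)$ and over $P_m$ thus differ by at most $\|f'\|_{L^1}/m\le C/\sqrt m$. For large $m$, (18) bounds the modulus of the latter mean by
$$C|P_m|^{-1/2}(m4^{-m})^{1/2}=C2^{-m/2}.$$
Hence $\int_Qu\,\partial_1\eta=0$. The same argument applies to $\partial_2$, so $u$ is constant. □

**Theorem 11.** *Let $\ell=3$ and let Assumption 1 hold. Let $O\subset\Omega$ be a connected open set that contains all points of $\Omega$ near some relative interior point of $D$. For every $\varepsilon>0$ and $p<\infty$, there are a divergence-free $h\in C_c^\infty(O)^3$ and a number $U_0$ such that $\|h\|_\infty+\|\nabla h\|_{L^p}\le\varepsilon$ and*
$$\int_0^\infty\|S_{U(v+h)}(t)\phi\|_O^2\,dt\le\varepsilon\|\phi\|^2\qquad\text{for all }U\ge U_0,\ \phi\in L^2(\Omega).$$

*Proof.* Near a point where $v\ne0$, choose coordinates in which $v=\mathbf e_3$. By incompressibility, the volume density is independent of the third coordinate. Replacing the first coordinate by a primitive of the density makes the chart volume-preserving.

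Cover $O\cap\{v\ne0\}$ by countably many balls whose closures lie in $O$ and in such charts. Remove from each ball the closures of its predecessors, and decompose the remainder into dyadic coordinate cubes. This covers $O$, up to a null set, by disjoint open flow boxes.

Define $h_n$ by placing a rescaled copy of $g_{m(n)}$ in each of the first $n$ boxes. Choose $m(n)$ increasing so fast that $\|h_n\|_\infty+\|\nabla h_n\|_{L^p}\to0$. Put
$$\Lambda(b)=\sup\{\|u\|_O:u\in\mathcal I(b),\ \|\nabla u\|\le1\}.$$
Let $u$ be a weak limit of functions $u_n\in\mathcal I(v+h_n)$ with $\|\nabla u_n\|\le1$. By Lemma 10, $\nabla u=0$ almost everywhere in $O$. So $u$ is constant on $O$, and the boundary condition makes this constant zero. By compactness, $\Lambda(v+h_n)\to0$.

Weak limits of first integrals of uniformly convergent fields are first integrals of the limit field. Thus $\Lambda$ is upper semicontinuous under uniform convergence. Mollifying $h_n$ for large $n$ gives a divergence-free $h\in C_c^\infty(O)^3$ of the required size, with $\Lambda(v+h)$ as small as we please.

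Lemma 4 and (4) imply
$$\limsup_{U\to\infty}\ \sup_\omega\|1_OR_{U(v+h)}(i\omega)\|\le C\Lambda(v+h),$$
where $C$ is the Poincaré constant. Lemma 3(b) with $E=\mathbb R$ and Plancherel's theorem finish the proof. □

By Lemma 2(b), this one perturbation makes all networks in $O$ with a given bound on $\|G\|$ almost useless. The set $O$ could be a thin collar of a connected boundary, containing every wall-mounted sensor. First integrals of $v$ that vanish on $O$ remain first integrals of $v+h$.

**Corollary 12.** *Let $\ell=3$. Under Assumption 1, $v$ is uniformly robust if and only if $\mathcal I(v)=\{0\}$. In that case $J^0(Uv)\to0$ as $U\to\infty$, for all data.*

*Proof.* Suppose $\mathcal I(v)=\{0\}$. Then (B) is trivial, and (A) holds because the modulus of an eigenfunction is a first integral. Proposition 5 and Lemma 2(a) give uniform robustness. Moreover $R_\infty=0$, so (8), Lemma 3(b) and (2) give $J^0(Uv)\to0$.

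Conversely, let $0\ne e\in\mathcal I(v)$, and take $\Sigma_0=e\otimes e$, $F=0$ and any $G$. Lemma 3(c) and (3) give $J(Uv)\ge c>0$ for all $U$. Theorem 11 with $O=\Omega$ and $p=2$ gives arbitrarily small $h\in\mathbf H$ with $J(U(v+h))\le c/2$ for large $U$. For these $U$ we have $\rho_U(h)\ge c/2$. □

## 5 The Optimization Problem

Consider $n$ sensors with kernel $k\in L^2(\mathbb R^\ell)$ and precision $\gamma>0$. A placement $\hat x\in\overline\Omega^{\,n}$ determines
$$G_{\hat x}=\gamma\sum_{i=1}^nk_i\otimes k_i,\qquad k_i=k(\cdot-\hat x_i)|_\Omega .$$
The two terms of the objective in [13] are the nominal error and the linearized worst-case increment in the problem with value
$$\mathcal V(U,M)=\inf_{\hat x}\ \sup_{\|h\|_{\mathbf H}\le M}J_{\hat x}(U(v+h)).$$
The optimal nominal error is $\mathcal V(U,0)$.

**Theorem 13.** *Let Assumption 1 hold.*

(a) *If $\ell=2$ and $v$ has no isochronous band, then for any fixed $T,\Sigma_0,F,n,k,\gamma$,*
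$$\lim_{M\to0}\ \sup_{U>0}\big|\mathcal V(U,M)-\mathcal V(U,0)\big|=0 .$$

(b) *Let $\ell=3$, let $v$ have a tube, and let $\Sigma_0=0$ and $F=1\otimes1$. For every $n$ and $T$ there are $r,c>0$ with the following property. For each nonzero kernel $k\ge0$ supported in $\{|x|\le r\}$, there is $C$ such that, for all $\gamma>0$ and $M>0$,*
$$\sup_{U>0}\mathcal V(U,0)\le C\gamma^{-1/2},\qquad\liminf_{U\to\infty}\mathcal V(U,M)\ge c .$$

*Proof.* Part (a) follows from Theorem 8, since $\|G_{\hat x}\|\le n\gamma\|k\|_{L^2}^2$.

For (b), choose $n+1$ disjoint closed discs in $\mathbb D$. Their products with $\mathbb T$ are disjoint solid tori $Z_0,\dots,Z_n$. Each $O_j=\Omega\setminus Z_j$ is connected, because $Z_j$ has a connected collar. Choose smooth functions $e_j(y)\ge0$, supported in $Z_j$, with $\|e_j\|=1$. Let $2r$ be smaller than the distances of the tori from one another and from $\partial\Omega$.

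*The lower bound.* Apply Theorem 11 to each $O_j$, with $p=2$ and with $\varepsilon\le M$ so small that $\kappa\varepsilon n\gamma\|k\|_{L^2}^2\le1$. This gives perturbations $h_0,\dots,h_n$ and a common threshold $U_0$.

Each sensor meets at most one torus, so every placement misses some $Z_j$. For $b=U(v+h_j)$ and $U\ge U_0$, Lemma 2(b) gives
$$J_{\hat x}(b)\ge\frac12J^0(b)=\frac12\int_0^T\!\!\int_0^t\|S_b(s)1\|^2\,ds\,dt .$$
Since $e_j\in\mathcal I(b)$, Lemma 3(c) gives
$$\|S_b(s)1\|\ge(1,S_{-b}(s)e_j)\ge(1,e_j)-\sqrt{|\Omega|s/2}\;\|\nabla e_j\| .$$
The resulting positive lower bound for $J_{\hat x}(b)$ is independent of $\hat x,k,\gamma,M$ and $U$.

*The upper bound.* Place the first sensor so that $(k_1,e_0)>0$. This is possible because the integral of this quantity over all positions is $\int k\int e_0>0$. Discard the other sensors, which can only increase $N$.

Write $S=S_{Uv}$. Testing the evolution equation with $u^-$ and $(u-1)^+$ shows that $S$ preserves the inequalities $0\le u\le1$. Hence $S(t)1$ takes values in $[0,1]$ and is nonincreasing in $t$. The function $g(t)=(S(t)1,k_1)$ is nonincreasing as well, and
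$$g(t)\ge(S(t)e_0,k_1)/\|e_0\|_\infty .$$
By Lemma 3(c), $\int_0^\infty e^{-s}g(s)\,ds\ge c_1>0$ uniformly in $U$.

Since $F$ has rank one, we may regard $K(t)$ as acting on scalar functions $w\in L^2(0,t)$:
$$K(t)w=\int_0^tw(s)\,S(t-s)1\,ds .$$
Put $W(s)=\int_0^sw$. The monotonicity of $S(t)1$ gives $|(K(t)w)(x)|\le2\|W\|_\infty$.

The sensor output is $g*w=g(0)W+g'*W$, and
$$g(0)-\int_0^\infty e^{-s}|g'|\,ds=\int_0^\infty e^{-s}g\,ds\ge c_1 .$$
Young's convolution inequality with the weight $e^{-s}$ therefore gives $\|g*w\|_{L^2(0,t)}\ge c_2\|W\|_{L^2(0,t)}$, where $c_2=c_1e^{-T}$. It follows that
$$(N(t)^{-1}w,w)\ge\|w\|_{L^2}^2+c_2^2\gamma\|W\|_{L^2}^2\ge c_2\sqrt\gamma\,\|W\|_\infty^2 .$$
By Lemma 2,
$$\operatorname{Tr}\Sigma_{Uv}(t)=\int_\Omega\sup_{w\ne0}\frac{|(K(t)w)(x)|^2}{(N(t)^{-1}w,w)}\,dx\le\frac{4|\Omega|}{c_2\sqrt\gamma}.$$
Integration in $t$ completes the proof. □

The filter behind $J$ knows the perturbed flow and is optimal for it. The lower bound in (b) therefore holds for every causal estimator.

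## 6 Conclusion and future work

Under Assumption 1, Theorem 8 and Corollary 12 identify all baseline flows for which the continuity result of [13], integrated in time, can be made uniform in the Péclet number. In the plane the only obstruction is an isochronous band. In three dimensions every nonzero first integral is an obstruction. In the setting of Theorem 13(b), the ratio of the best worst-case error to the best nominal error is unbounded in $U$ and $\gamma$, however small the perturbation radius.

Two quantitative questions remain open. Theorem 9 does not cover perturbations that reach stagnation points, separatrices or the boundary, and Theorem 8 gives no rate there. Theorem 11 does not say how large $U_0$ must be in terms of $\varepsilon$, and that dependence would decide at which Péclet numbers the effect is seen in practice.
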